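# Following an Opinion Leader with General Dempster–Shafer Opinions: A Sharp Consensus Threshold and Universal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the conditional update equation, receptive agents with probabilistic opinions adopt the opinion of a single leader. Simulations have suggested that general Dempster–Shafer opinions behave similarly. We determine when they do, for fixed networks in which the leaders hold fixed opinions and reach every follower. Let $\rho<1$ be the spectral radius of the weights that followers give to one another, and let $M\ge2$ be the number of hypotheses. We prove that the followers converge to a limit independent of their initial opinions, for all leader opinions, if and only if $\rho M\le1$. We then show that larger frames allow arbitrary smooth dynamics. For every strongly connected follower network with $\rho>0$ and every smooth flow on a closed connected manifold, some frame and some constant leader opinion make the followers reproduce that flow, slowed down and to any prescribed $C^1$ accuracy, on a small attracting invariant manifold. Consequently, a network guarantees convergence on all frames exactly when its follower graph is acyclic. For strongly connected followers with $0<\rho\le1/2$, robust chaos occurs with $O(1/\rho)$ hypotheses, which is optimal up to a constant factor.

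## I. Introduction

***Motivation.*** Dempster–Shafer (DS) theory [2] lets an agent support a set of hypotheses without choosing among them. This suits social and fusion networks, where much of the evidence is ambiguous. The simplest task for such a network is to propagate the opinion of one trusted source. With probabilities, any network that connects the source to every agent does this. We ask whether the same is true with DS opinions, and what can happen when it is not.

***Previous Work.*** The conditional update equation (CUE) [6] revises an opinion using the Fagin–Halpern conditionals [3] of its neighbors. Wickramarathne et al. [7] studied consensus under such protocols through paracontracting operators. Dabarera, Premaratne, Murthi and Sarkar [1] introduced opinion dynamic chains, in which one or two groups drive the remaining agents. For probabilistic opinions, they proved that a single driving group imposes its consensus under a norm condition on the followers' weights. They stated counterparts for Dirichlet opinions, observed similar behavior in simulations with general DS opinions, and left the theory of the general case open.

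For real-valued opinions, complicated behavior is known to arise from changes in the communication graph. Hegselmann–Krause systems with closed-minded agents converge [8], heterogeneous ones need not [10], [11], and general influence systems can be chaotic [9]. Averaging with fixed weights and positive self-weights always converges. The behavior found here occurs with fixed weights, so it is caused by DS conditioning itself.

Realizing arbitrary dynamics inside a given class of models is an idea found in Smale's work on competition [12] and in Poláčik's use of center manifolds [13]. We also use the chemical perceptron of Anderson, Joshi and Deshpande [14], with which Dack et al. [15] approximated arbitrary vector fields by mass-action systems. In [15], the reaction rates can be chosen freely. Here the network, its weights and the update rule are all prescribed, and the whole construction must be encoded in one constant opinion.

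***Contributions.*** Our results concern receptive followers driven by leaders who do not update from them.

**(1)** The nonlinear operator underlying the CUE has Lipschitz constant exactly $M$ in total variation. On a fixed network, this yields the necessary and sufficient condition $\rho M\le1$ for convergence to a unique limit under all leader opinions (Theorem 1). A sufficient condition for time-varying networks follows (Corollary 1).

**(2)** Every strongly connected follower network with $0<\rho<1$ can approximately reproduce any smooth flow on a closed connected manifold (Theorem 2). This is our main result. The frame depends on the flow, the accuracy and $\rho$. The motion has small amplitude, but it attracts an open set of initial opinions and survives perturbation of the weights and the leader's opinion.

**(3)** We deduce that a fixed network guarantees convergence on all frames exactly when its follower graph is acyclic (Corollary 3). For strongly connected followers with $0<\rho\le1/2$, the least frame size that permits chaos is of order $1/\rho$ (Corollary 2).

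***Organization of Paper.*** Section II collects background. Section III gives the model and analyzes the update operator. Section IV proves the two theorems, and Section V discusses a three-agent example and bounded confidence.

## II. Preliminaries

***Relevant Notions from DS Theory.*** The *frame* $\Theta$ has $M\ge2$ points. An *opinion* is a probability vector $m$ indexed by the nonempty subsets of $\Theta$, and $\mathcal M$ is the simplex of opinions. Sets of positive mass are *focal*, and together they form the *core*. For any real vector $m$ with this index set, put
$$\mathrm{Bl}_m(S)=\sum_{A\subseteq S}m(A),\qquad \mathrm{Pl}_m(S)=\sum_{A\cap S\ne\emptyset}m(A).$$
We drop the subscript when it is clear, and omit braces around singletons. The unit vector at $S$ is $e_S$, and $\|m-m'\|=\frac12\sum_A|m(A)-m'(A)|$.

If $\mathrm{Bl}(A)>0$, the *Fagin–Halpern conditional* is
$$\mathrm{Bl}(S|A)=\frac{\mathrm{Bl}(A\cap S)}{\mathrm{Bl}(A\cap S)+\mathrm{Pl}(A\setminus S)}.$$
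It is the belief function of an opinion $m(\cdot|A)$ [3]–[5].

***Relevant Notions from Invariant Manifold Theory.*** Let $G$ be a $C^1$ map on an open subset of $\mathbb R^p$, not necessarily invertible. Let $Z$ be a closed (compact and boundaryless) connected $C^1$ submanifold that $G$ maps diffeomorphically onto itself. Define
$$\nu_\perp=\lim_k\sup_Z\|DG^k\text{ on }\mathbb R^p/TZ\|^{1/k},\qquad \nu_\parallel=\lim_k\Big(\sup_Z\|(DG^k|_{TZ})^{-1}\|\Big)^{-1/k}.$$
We call $Z$ *normally attracting* if $\nu_\perp<\min\{1,\nu_\parallel\}$. We use the classical persistence theorem [17]; see [18], [19] for the noninvertible setting.

**Proposition 1 (Persistence).** *A normally attracting $Z$ has arbitrarily small neighborhoods $U$ such that the following holds for every $G'$ sufficiently $C^1$-close to $G$ near $\overline U$. We have $G'(U)\subseteq U$, and $Z'=\bigcap_kG'^k(U)$ is a normally attracting manifold of $G'$ that attracts $U$ uniformly. It is the image of an embedding $\iota$ of $Z$, which tends to the inclusion in $C^1$ as $G'\to G$. Every orbit in $U$ approaches an orbit in $Z'$ exponentially fast.*

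**Definition 1 (Realization).** Let $\Sigma$ be a closed connected manifold and $\mathcal U$ a $C^1$-open set of its diffeomorphisms. The map $G$ *realizes $\mathcal U$ on $Z$* if $Z$ is normally attracting and $G|_Z$ is $C^1$-conjugate to a member of $\mathcal U$.

We need four consequences.

**(P1)** Realizing $\mathcal U$ is a $C^1$-open property of $G$.

**(P2)** Suppose $G$ realizes $\mathcal U$ on $Z$, and smooth maps $\jmath,\mathrm{pr}$ satisfy $\mathrm{pr}\circ\jmath=\mathrm{id}$. Then $\jmath\circ G\circ\mathrm{pr}$ realizes $\mathcal U$ on $\jmath(Z)$, since its iterates are $\jmath\circ G^k\circ\mathrm{pr}$.

**(P3)** A map that commutes with $G'$ and sends $Z'$ into $U$ sends $Z'$ into itself, because $G'$ maps the image onto itself. In particular, a normally attracting manifold of the time-one map of a flow is invariant under the flow.

**(P4)** If a closed set $X$ contains $Z$ and $G'(X\cap U)\subseteq X$, then $Z'\subseteq X$.

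To prove (P4), take $U$ inside a tubular neighborhood with a $C^1$ retraction $r$ onto $Z$. For $G'$ close to $G$, the map $r|_{Z'}$ is a diffeomorphism, and $\iota$ is homotopic in $U$ to the inclusion. So $r\circ G'^k|_Z$ is homotopic to the diffeomorphism $r\circ G'^k\circ\iota$. It has degree one modulo 2 and is therefore onto. Since $G'^k(Z)\subseteq X$ approaches $Z'$ uniformly, every point of $Z'$ is a limit of points of $X$.

## III. DS Theoretic Modeling of Opinion Dynamics

### A. Opinion Updating

A receptive agent weights each conditional of a neighbor in proportion to that neighbor's mass [1]. The neighbor therefore contributes
$$T(m)=\sum_{A\text{ focal}}m(A)\,m(\cdot|A).$$

**Definition 2 (Chain).** A *chain* has $N$ followers and finitely many leaders with fixed opinions $\ell_l$. Follower $a$ updates by
$$m_{a,k+1}=\alpha_am_{a,k}+(1-\alpha_a)\Big[\sum_bD_{ab}T(m_{b,k})+\sum_lC_{al}T(\ell_l)\Big].\tag{1}$$
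Here $0<\alpha_a<1$ and $[C\ D]$ is row-stochastic. Every follower is reachable from a leader, or equivalently, the spectral radius $\rho$ of $D$ is less than one. We write $F:\mathcal M^N\to\mathcal M^N$ for the map (1), and $C_a=\sum_lC_{al}$. The *follower graph* is the directed graph of $D$.

This is the receptive CUE of [1] with parameters $\beta_{ab}(A)=(1-\alpha_a)D_{ab}m_b(A)$. With one or two leaders, it is a fixed opinion dynamic chain in the sense of that paper.

For $R\ge0$, let
$$W(R)=\operatorname{diag}(\alpha_a)+R\operatorname{diag}(1-\alpha_a)D.$$
If $R\rho<1$, then $w=(I-RD)^{-1}\mathbf 1$ is positive and $W(R)w<w$. Hence
$$R\rho<1\ \Longrightarrow\ W(R)\text{ has spectral radius less than }1.\tag{2}$$

### B. The Update Operator

The definition of $T$ extends to all nonnegative vectors. The extension is homogeneous of degree one and preserves total mass. Explicitly,
$$\mathrm{Bl}_{T(m)}(S)=\mathrm{Bl}(S)+\sum_{A\not\subseteq S}\frac{m(A)\,\mathrm{Bl}(A\cap S)}{\mathrm{Bl}(A\cap S)+\mathrm{Pl}(A\setminus S)},\tag{3}$$
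where terms with $m(A)=0$ are omitted. If the core of $m\ge0$ covers $\Theta$, all denominators are positive. Then (3) extends $T$ analytically to a full neighborhood of $m$.

Define the *gain* of $S$ by
$$g_S(m)=\sum_{A\supsetneq S}\frac{m(A)}{\mathrm{Bl}(S)+\mathrm{Pl}(A\setminus S)}.$$
For a singleton $i$, equation (3) reads
$$T(m)(i)=m(i)\,(1+g_i(m)).\tag{4}$$

The next lemma is a probabilistic form of the known fact [3]–[5] that conditionals are belief functions.

**Lemma 1.** *Let $X_0,X_1,\dots$ be independent random sets with law $m$, and let $\tau$ be the first $k\ge1$ with $X_k\subseteq X_0$. Put*
$$Y=X_0\cap(X_1\cup\dots\cup X_\tau).$$
*Given $X_0=A$, the law of $Y$ is $m(\cdot|A)$. Thus $Y$ has law $T(m)$. Moreover, $T(m)=m$ iff no focal set properly contains another.*

*Proof.* Given $X_0=A$, we have $Y\subseteq S$ iff a subset of $A\cap S$ is drawn before any set meeting $A\setminus S$. This has probability $\mathrm{Bl}(S|A)$. If no focal sets are nested, then $Y=X_0$. Otherwise $\mathbb E|Y|<\mathbb E|X_0|$. ∎

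We call a nonnegative vector with $T(m)=m$ *self-consistent*. Probabilistic opinions are examples. If all leaders hold $\ell$, then consensus at $\ell$ is an equilibrium exactly when $\ell$ is self-consistent.

**Lemma 2.** *For distinct $m,m'\in\mathcal M$, we have $\|T(m)-T(m')\|<M\|m-m'\|$.*

*Proof.* Apply Lemma 1 to $\bar m=(m+m')/2$. Put $\tau^*=0$ if $X_0$ is minimal in the core of $\bar m$. Otherwise let $\tau^*$ be the first $k\ge1$ at which $X_k\subseteq X_0$ or $X_1\cup\dots\cup X_k\supseteq X_0$.

Couple the $X_k$ with sets $X'_k$ of law $m$, using independent pairs with $\Pr(X_k\ne X'_k)=\|\bar m-m\|$. Each $X'_k$ lies in the core of $\bar m$. So if the two sequences agree for $0\le k\le\tau^*$, they produce the same $Y$. For $k\ge1$, the event $\{\tau^*\ge k\}$ depends only on $X_0,\dots,X_{k-1}$. A union bound gives
$$\|T(\bar m)-T(m)\|\le(1+\mathbb E\tau^*)\|\bar m-m\|.\tag{5}$$

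Let $t_c$ be the first $k\ge1$ with $c\in X_k$, so that $\mathbb Et_c=1/\mathrm{Pl}_{\bar m}(c)$. If $X_0=A$ is not minimal, then $|A|\ge2$ and
$$\tau^*\le\max_{c\in A}t_c\le\sum_{c\in A}t_c-1.$$
The first inequality is strict on the event $X_1\subsetneq A$, which has positive probability. For minimal $A$, the bound $\tau^*\le\sum_{c\in A}t_c-1$ is trivial. Therefore
$$1+\mathbb E\tau^*\le\sum_{A\text{ focal}}\bar m(A)\sum_{c\in A}\frac1{\mathrm{Pl}_{\bar m}(c)}\le M.$$
The first inequality is strict if some focal set is not minimal. If all are minimal, the left side is $1<M$. So the factor in (5) is less than $M$. Add (5) to its counterpart for $m'$. ∎

**Lemma 3.** *Let $\ell$ be self-consistent, with a core $\mathcal A$ that covers $\Theta$. Call $S$ low if it contains no member of $\mathcal A$. Then $J=DT(\ell)$ is triangular in a suitable ordering of the sets. Its diagonal entry at a low set $S$ is $1+g_S(\ell)$, and its other diagonal entries lie in $[0,1]$.*

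*Proof.* Differentiate $T(\ell+te_S)$ at $t=0^+$, using Lemma 1.

If $S\in\mathcal A$, then $Je_S=e_S$.

If $S$ properly contains a member of $\mathcal A$, then $Je_S=\ell(\cdot|S)$. This is a probability vector on subsets of $S$ that are not low.

If $S$ is low, conditioning on $S$ returns $S$. Conditioning on $A\in\mathcal A$ returns $A$ unless $A\supsetneq S$. In that case it returns a set between $S$ and $A$, which equals $S$ with probability $t/(t+\mathrm{Pl}_\ell(A\setminus S))$. So $Je_S$ equals $(1+g_S(\ell))e_S$ plus a vector supported on the sets $S'$ with $S\subsetneq S'\subseteq A$ for some $A\in\mathcal A$.

List the low sets by increasing size, then the other nonfocal sets by decreasing size, and finally $\mathcal A$. ∎

## IV. Opinion Dynamic Chains with General DS Opinions

### A. Small Frames: The Consensus Threshold

**Theorem 1.** *Fix the weights of a chain and a frame of size $M\ge2$. The following are equivalent.*

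**(a)** *$\rho M\le1$.*

**(b)** *For all leader opinions, the followers converge to a limit that does not depend on their initial opinions.*

**(c)** *Whenever all leaders hold the same self-consistent opinion $\ell$, all followers converge to $\ell$ from every initial state.*

*If $\rho M<1$, the convergence is geometric.*

*Proof.* **(a)⇒(b).** By Lemma 2, $F$ is continuous, so it has a fixed point $(m_a^*)$. Write $\Delta_a=\|m_a-m_a^*\|$. Lemma 2 gives $\Delta_{k+1}\le W(M)\Delta_k$ entrywise, and (2) settles the case $\rho M<1$.

In general, the compact set $\Omega=\bigcap_kF^k(\mathcal M^N)$ attracts every orbit and satisfies $F(\Omega)=\Omega$. Order the strongly connected classes of followers so that each listens only to itself, to earlier classes and to leaders. Suppose that, on $\Omega$, we have $\Delta_a=0$ for all classes before the class $V$.

Let $\psi>0$ be a left Perron vector of the block of $D$ on $V$, with eigenvalue $\rho_V\le1/M$. Put $\mathcal V=\sum_{a\in V}\psi_a\Delta_a/(1-\alpha_a)$. On $\Omega$,
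$$\mathcal V\circ F-\mathcal V\le\sum_{a\in V}\psi_a\big(\rho_V\|T(m_a)-T(m_a^*)\|-\Delta_a\big).$$
By Lemma 2, the right side is negative where $\mathcal V>0$, and it is zero elsewhere. A maximizer of $\mathcal V$ on $\Omega$ has a preimage in $\Omega$, so the maximum is zero. By induction, $\Omega$ is a single point.

**(b)⇒(c).** Consensus at $\ell$ is a constant trajectory.

**(c)⇒(a).** Suppose $\rho M>1$. Write $\Theta=\{\theta_1,\dots,\theta_M\}$, and let $\ell$ be uniform on the pairs $\{\theta_1,\theta_p\}$, $2\le p\le M$. This opinion is self-consistent, and $g_{\theta_1}(\ell)=M-1$.

Start all followers with positive mass on $\theta_1$. These masses stay positive. If the followers converged to $\ell$, we would eventually have $1+g_{\theta_1}(m_{a,k})\ge1/\rho$ for all $a$. Let $\psi\ge0$ be a left Perron vector of $D$. By (1) and (4), the positive quantity
$$\sum_a\frac{\psi_a\,m_{a,k}(\theta_1)}{1-\alpha_a}$$
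would eventually be nondecreasing. This contradicts $\ell(\theta_1)=0$. ∎

The last part also shows that the constant $M$ in Lemma 2 cannot be lowered. For time-varying networks we obtain the following counterpart of [1, Theorem 1].

**Corollary 1.** *Let the weights and leader opinions in (1) vary with time, for example through bounded confidence. Suppose that $\alpha_{a,k}\le\bar\alpha<1$, that every row sum of $D_k$ is at most $\bar\rho<1/M$, and that all leader opinions tend to one self-consistent $\ell$. Then all followers converge to $\ell$.*

*Proof.* Let $\Delta_k=\max_a\|m_{a,k}-\ell\|$. Lemma 2 gives
$$\Delta_{k+1}\le\big[1-(1-\bar\alpha)(1-M\bar\rho)\big]\Delta_k+o(1).\qquad∎$$

### B. Large Frames: Universal Dynamics

Assume now that $0<\rho<1$, and put $\gamma=1/\rho-1$. By (1) and (4), a singleton of gain $\gamma$ is *critical*: to first order, the followers' mass on it neither grows nor decays. We design a leader opinion with $n$ critical singletons. Their masses obey a Lotka–Volterra equation, and the leader's opinion sets its coefficients.

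#### 1) Designing the Leader's Opinion

By homogeneity, we may postpone normalization. Call a nonnegative vector $\ell$ an *$n$-design* if:

- it is self-consistent, and its core $\mathcal A$ covers a frame containing points $1,\dots,n$;
- $g_i(\ell)=\gamma$ for $1\le i\le n$;
- $g_S(\ell)<\gamma$ for every other low set $S$.

Let $J=DT(\ell)$ and fix $j\le n$. By the proof of Lemma 3, the span of the $e_S$ with $j\in S\subseteq A$ for some $A\in\mathcal A$ is $J$-invariant. On this span, $1/\rho$ is a simple and strictly dominant eigenvalue. Hence $v_j=\lim_k(\rho J)^ke_j$ exists, is supported on sets containing $j$, and satisfies
$$(J-I)v_j=\gamma v_j,\qquad v_j(j)=1,\qquad \mathrm{Pl}_{v_j}(j)=0,\qquad v_j(S)\ge0\ \ (S\notin\mathcal A).\tag{6}$$
The second relation follows from (4). The third holds because $J$ preserves total mass, so $v_j$ has total mass zero. The fourth holds because $T$ preserves the nonnegative orthant, so $J$ preserves its tangent cone at $\ell$.

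The *interaction matrix* of the design is $\Gamma_{ij}=Dg_i(\ell)v_j$.

**Lemma 4.** *For $n\ge2$ and $0<\rho<1$, there are $\beta_1,\beta_2>0$ with the following property. Every $n\times n$ matrix with diagonal entries $-\beta_1$ and off-diagonal entries greater than $-\beta_2$ is a limit of interaction matrices of $n$-designs such that*

**(i)** *the frame has $O\big(n^2/(\rho(1-\rho)^3)\big)$ points, with an absolute implied constant;*

**(ii)** *the map $u\mapsto(Dg_i(\ell)u)_{i\le n}$ sends the vectors supported on $\mathcal A$ onto $\mathbb R^n$.*

*Proof.* **Construction.** Let $s=\lceil\max\{n,2\gamma,4/\gamma\}\rceil$. Choose a prime $q$ with $4/\gamma<q\le2\lceil4/\gamma\rceil$, and put $\omega=(q+1)/(q^2+1)$. Then $\omega<\gamma/2$ and $1/s\le\gamma/4$. Fix numbers $t_{ij}>0$ for $i\ne j$, then a small $\mu>0$, and then a small $\kappa>0$.

For each $i\le n$, introduce auxiliary points $d_i$, $c_{ih}$ and $r_{ih}$, where $1\le h\le s$. Assign the following masses, with one focal set for each unordered pair in the first row.

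| Focal set | Mass | Purpose |
|---|---|---|
| $\{i,j\}$, $i\ne j$ | $1$ | mutual inhibition |
| $\{i,c_{ih}\}$ | $s$ | makes $i$ critical |
| $\{i,d_i,r_{ih}\}$ | $1$ | amplifies the effect of $i$ |
| $\{i,r_{ji}\}$, $i\ne j$ | $\mu t_{ij}$ | lets $j$ promote $i$ |

To each auxiliary point $p$, attach a projective plane of order $q$ whose points are $p$ and $q^2+q$ new points. Make its lines focal, all with the same mass. Choose these masses so that
$$\mathrm{Pl}(c_{ih})=P_i,\qquad \mathrm{Pl}(r_{ih})=P:=\frac{s}{\gamma-\mu},\qquad \mathrm{Pl}(d_i)=\frac1\kappa.$$
Here $P_i$ is defined by the requirement
$$g_i(\ell)=\frac{s^2}{P_i}+\sum_{j\ne i}\frac1{\mathrm{Pl}(j)}+\sum_h\frac1{\mathrm{Pl}(\{d_i,r_{ih}\})}+\sum_{j\ne i}\frac{\mu t_{ij}}P=\gamma.\tag{7}$$
We have $\mathrm{Pl}(j)=Q+O(\mu)$ and $\mathrm{Pl}(j)\ge Q$, where $Q=n-1+s^2+s$. The three sums in (7) therefore total at most $\gamma/4+O(\kappa+\mu)$. So (7) has a solution, and $P_i>s^2/\gamma\ge2s$. Also $P>2$. Each prescribed plausibility thus exceeds the contribution of the table, and all line masses are positive.

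No focal set contains another. The frame has $n+n(2s+1)(q^2+q+1)$ points. Since $s=O(n/(\rho(1-\rho)))$ and $q=O(1/(1-\rho))$, this proves (i). Increasing the line masses in the plane at $c_{i1}$ lowers $g_i$ at a nonzero rate and changes no other $g_j$. This proves (ii).

**The other gains.** A point of a plane lies on $q+1$ lines, and a line with one point removed meets $q^2+1$ lines. Lines therefore contribute at most $\omega$ to the gain of a singleton. A proper subset of a line with at least two points lies in no other focal set, so its gain is at most $1/(q+1)\le\omega$.

Using $\mathrm{Pl}(i)\ge s^2$, each auxiliary singleton has gain at most $\omega+1/s<\gamma$. The only remaining low sets of nonzero gain are the pairs inside a triple of the table:
$$g_{\{d_i,r_{ih}\}}\le s^{-2},\qquad g_{\{i,r_{ih}\}}=\kappa,\qquad g_{\{i,d_i\}}=s/P=\gamma-\mu.$$
So $\ell$ is an $n$-design.

**The eigenvectors.** For a focal pair $\{j,p\}$, the equation $(J-I)v_j=\gamma v_j$ gives
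$$\mathrm{Pl}_{v_j}(p)=v_j(\{j,p\})=-\frac{\ell(\{j,p\})}{\gamma\,\mathrm{Pl}(p)}.\tag{8}$$
The first equality holds because no other set in the support of $v_j$ contains $p$.

Next let $A_h=\{j,d_j,r_{jh}\}$. Write $y=v_j(\{j,d_j\})$, $z_h=v_j(\{j,r_{jh}\})$ and $\kappa_h=1/\mathrm{Pl}(\{d_j,r_{jh}\})\le\kappa$. In the direction $v_j$, the conditional beliefs given $A_h$ of $\{j\}$, $\{j,d_j\}$ and $\{j,r_{jh}\}$ have derivatives $\kappa_h$, $(1+y)/P$ and $(1+z_h)\kappa$. Hence
$$\begin{aligned}
\gamma y&=\sum_h\Big(\frac{1+y}P-\kappa_h\Big),\\
\gamma z_h&=(1+z_h)\kappa-\kappa_h,\\
\gamma v_j(A_h)&=-\frac{1+y}P-(1+z_h)\kappa+\kappa_h.
\end{aligned}$$
Let $\kappa\to0$ with $\mu$ fixed. Then $1+y\to\gamma/\mu$ and $z_h\to0$, so
$$\mathrm{Pl}_{v_j}(r_{jh})=v_j(A_h)+z_h\longrightarrow-\frac1{\mu P}.\tag{9}$$

**The interaction matrix.** Differentiating $g_i$ gives
$$\Gamma_{ij}=\sum_{A\supsetneq\{i\}}\left[\frac{v_j(A)}{\mathrm{Pl}(A\setminus i)}-\frac{\ell(A)\big(v_j(i)+\mathrm{Pl}_{v_j}(A\setminus i)\big)}{\mathrm{Pl}(A\setminus i)^2}\right].$$
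As $\kappa\to0$, the terms with $d_i\in A$ vanish, because their numerators stay bounded and $\mathrm{Pl}(d_i)\to\infty$. The terms with $A=\{i,r_{ih}\}$ vanish because $z_h\to0$. Only the focal pairs $A=\{i,p\}$ remain.

For $j=i$, equation (8) shows that such a pair contributes
$$-\frac{\ell(A)}{\mathrm{Pl}(p)^2}\left[1+\frac1\gamma\Big(1-\frac{\ell(A)}{\mathrm{Pl}(p)}\Big)\right]<0.$$
Now let $\mu\to0$. The pairs in the last row of the table drop out, and $s^2/P_i\to\gamma-(n-1)/Q$. Thus $\Gamma_{ii}$ tends to a negative number $-\beta_1$ that depends only on $n$ and $\rho$.

For $j\ne i$, equations (6), (8) and (9) give three kinds of contribution in the same iterated limit:

- $p=j$ contributes $-1/(\gamma Q^2)$;
- each of the $n-2$ other critical points contributes $1/(\gamma Q^3)$;
- $p=r_{ji}$ contributes $\lim\,\mu t_{ij}/(\mu P^3)=(\gamma/s)^3t_{ij}$.

All other pairs contribute zero. Therefore
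$$\Gamma_{ij}\longrightarrow-\beta_2+(\gamma/s)^3t_{ij},\qquad \beta_2=\frac{Q-n+2}{\gamma Q^3}>0.$$
The numbers $t_{ij}>0$ were arbitrary. ∎

#### 2) Two Reduction Lemmas

Lemma 4 allows any amount of promotion but only weak inhibition. We next show that this suffices. The construction is that of [14], [15], adapted to these sign constraints and to attracting manifolds. Fix a smooth flow $\Phi^t$ on a closed connected manifold $\Sigma$, and a $C^1$-open set $\mathcal U$ of diffeomorphisms containing $\Phi^1$.

**Lemma 5.** *There is $n\ge2$, depending only on $\Phi$ and $\mathcal U$, with the following property. For every $\beta>0$, there is a system*
$$\dot x_i=x_i\Big(\lambda_i+\sum_{j=1}^nB_{ij}x_j\Big)+\eta_i,\qquad 1\le i\le n,\tag{10}$$
*with $\eta_i>0$, $B_{ii}=-1$ and $B_{ij}>-\beta$ for $i\ne j$, whose time-one map realizes $\mathcal U$ on a manifold in the open positive orthant.*

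*Proof.* Embed $\Sigma$ in the interior of a compact box in $(0,\infty)^d$, with $d\ge2$. Extend its vector field smoothly to the box. Near $\Sigma$, subtract a large multiple of $z-r(z)$, where $r$ is the nearest-point projection. This gives a field $f$ whose time-one map realizes $\mathcal U$.

Let $\sigma(t)=(t+\sqrt{t^2+4})/2$. The functions $\sigma(w\cdot z+w_0)$, with $w\ge0$ and $w_0\in\mathbb R$, span a $C^1$-dense space on the box. Indeed, as in [16], forward differences in $w$ at $w=0$ put every $z^\nu\sigma^{(|\nu|)}(w_0)$ in the closure of the span. Since $\sigma$ is not a polynomial, the closure contains all polynomials.

Approximate $f_i(z)/z_i+z_i$ in this way. By (P1), some field
$$\dot z_i=z_i\Big(-z_i+\sum_{h=1}^{d'}p_{ih}\,\sigma(w_h\cdot z+w_{h0})\Big),\qquad w_h\ge0,$$
has a time-one map $G_0$ that realizes $\mathcal U$, say on $Z_0$. Set $n=d+d'$, and consider
$$\dot z_i=z_i\Big(-z_i+\sum_hp_{ih}\zeta_h\Big),\qquad \dot\zeta_h=\Lambda\big[\zeta_h(w_h\cdot z+w_{h0}-\zeta_h)+1\big].$$
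For frozen $z$, the second equation has the equilibrium $\zeta_h^*(z)=\sigma(w_h\cdot z+w_{h0})$. It is exponentially stable and attracts all $\zeta_h>0$. Put $\jmath(z)=(z,\zeta^*(z))$ and $\mathrm{pr}(z,\zeta)=z$.

Tikhonov's theorem [20, Ch. 11] says that, when the fast equilibrium is uniformly exponentially stable, solutions at a fixed positive time converge to those of the reduced system, uniformly over compact sets of initial data in its basin. So, as $\Lambda\to\infty$, the time-one map tends to $\jmath\circ G_0\circ\mathrm{pr}$ near $\jmath(Z_0)$. The theorem also applies to the system together with its variational equations, whose fast part is triangular with the same negative eigenvalues. The convergence is therefore $C^1$. By (P2) and (P1), the time-one map realizes $\mathcal U$ for large $\Lambda$.

In the variables $x=(z,\Lambda\zeta)$, the system has the form (10) with diagonal entries $-1$. Its off-diagonal entries are zero, or entries of $\Lambda w_h\ge0$, or $p_{ih}/\Lambda$. All exceed $-\beta$ for large $\Lambda$. Its constant terms are $0$ or $\Lambda^2$, and (P1) lets us make them all positive. ∎

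**Lemma 6.** *Let $L$ be a matrix with $L^k\to\Pi$, and let $G_\delta(y)=Ly+\delta H(y,\delta)$. Let $\Psi^t$ be the flow of $\Pi H(\cdot,0)$ on the range of $\Pi$. Suppose $Z$ is a compact $\Psi$-invariant set and $H$ is smooth near $Z\times\{0\}$. Then, as $K\to\infty$,*
$$(G_{1/K})^K\longrightarrow\Psi^1\circ\Pi\quad\text{in }C^1\text{ on a neighborhood of }Z.$$

*Proof.* Let $\delta=1/K$, and split an orbit as $y_k=\bar y_k+w_k$ with $\bar y_k=\Pi y_k$. While the orbit stays in a fixed compact neighborhood of $Z$, there is $\vartheta<1$ such that
$$|w_k|=O(\vartheta^k|w_0|+\delta),\qquad \bar y_{k+1}=\bar y_k+\delta\,\Pi H(\bar y_k,0)+O(\delta|w_k|+\delta^2).$$
The error terms sum to $O(\delta)$ over $K$ steps. Gronwall's inequality gives $\bar y_k=\Psi^{k\delta}(\bar y_0)+O(\delta)$. For $y_0$ near $Z$ and small $\delta$, these estimates keep the orbit in the neighborhood for all $k\le K$. This proves uniform convergence.

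The tangent map $(y,v)\mapsto(G_\delta(y),DG_\delta(y)v)$ has the same form, with linear part $L\oplus L$. Tangent vectors stay bounded for $K$ steps, because the powers of $L$ are bounded. The same argument therefore gives convergence of the derivatives. ∎

#### 3) The Universality Theorem

**Theorem 2.** *Let $\Phi^t$ be a smooth flow on a closed connected manifold, and let $\mathcal U$ be a $C^1$-open set of diffeomorphisms containing $\Phi^1$. There is a constant $c=c(\Phi,\mathcal U)$ with the following property.*

*Fix any chain weights with $D$ irreducible and $0<\rho<1$, and any $\varepsilon>0$. There exist a frame of size*
$$M\le\frac{c}{\rho(1-\rho)^3},$$
*a self-consistent opinion $\ell$ and an integer $K\ge1$ such that, when all leaders hold $\ell$, the following are true.*

**(i)** *$F^K$ realizes $\mathcal U$ on an $F$-invariant manifold $Z\subseteq\mathcal M^N$. Every trajectory starting near $Z$ approaches a trajectory in $Z$ exponentially fast.*

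**(ii)** *On $Z$, every follower satisfies $0<\|m_a-\ell\|<\varepsilon$.*

**(iii)** *Statement (i) remains true, with a nearby manifold, after any sufficiently small change in the weights and leader opinions.*

*Proof.* **Step 1: The leader.** Shrink $\mathcal U$ so that the inverses of its members have uniformly bounded derivatives. Then $\nu_\parallel$ has a positive lower bound that is valid for every realization of $\mathcal U$.

Take $n$ from Lemma 5, then $\beta_1,\beta_2$ from Lemma 4, and then a system (10) for $\beta=\beta_2/\beta_1$. By Lemma 4 and (P1), we may change $B$ slightly so that $\beta_1B$ is the interaction matrix $\Gamma$ of an $n$-design $\ell_0$. Let $\Theta_0$ be its frame and $\mathcal A$ its core.

Let $\phi,\psi>0$ be right and left Perron vectors of $D$, scaled so that $\sum_a\psi_a\phi_a/(1-\alpha_a)=1$. Define the positive constants
$$\chi_1=\rho\sum_a\psi_a\phi_a,\qquad \chi_2=\rho\sum_a\psi_a\phi_a^2,\qquad \chi_3=\rho\sum_a\psi_aC_a.$$
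By Lemma 4(ii), choose $u$ supported on $\mathcal A$ with $\chi_1Dg_i(\ell_0)u=\lambda_i$ for all $i$. Put $\tilde\eta=\eta/(\beta_1\chi_2\chi_3)$.

Add new points $o_1,\dots,o_n$ to the frame, and let $O_i=\{i,o_i\}$. For $\delta=1/K$, define
$$\ell_\delta=\ell_0+\delta u+\delta^2\sum_i\tilde\eta_i\,e_{O_i}.$$
For large $K$, this vector is nonnegative and self-consistent, and its core covers the frame. The frame size obeys the stated bound. We let all leaders hold $\ell_\delta$, and normalize in Step 4.

**Step 2: Rescaling.** Let $E$ be the space of vectors $m+\sum_ip_ie_{O_i}$ with $m$ supported on subsets of $\Theta_0$. We write such a vector as $(m,p)$. Conditioning on a set returns one of its subsets, and $\{o_i\}$ has no mass. So $T$ preserves $E$, and
$$T(m,p)=\left(\tilde T(m,p)+\sum_i\frac{p_i\,m(i)}{m(i)+p_i}\,e_i,\ \ \Big(\frac{p_i^2}{m(i)+p_i}\Big)_{i\le n}\right).\tag{11}$$
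Here $\tilde T$ is given by (3) on $\Theta_0$, with each $\mathrm{Pl}(S)$ increased by $\sum_{i\in S}p_i$. It is analytic near $(\ell_0,0)$, and $\tilde T(m,0)=T(m)$.

On $E^N$, use coordinates $(y,\pi)$ defined by
$$m_a=\ell_0+\delta u+\delta y_a,\qquad p_a=\delta^2(C_a\tilde\eta+\pi_a).$$
Let $J=DT(\ell_0)$. Since $Ju=u$ and $T(\ell_\delta)=\ell_\delta$, equations (1) and (11) become
$$y_a^+=\alpha_ay_a+(1-\alpha_a)\sum_bD_{ab}Jy_b+O(\delta),\qquad \pi_a^+=\alpha_a\pi_a+O(\delta).$$
So $F$ takes the form $G_\delta=L+\delta H$. The function $H$ is smooth, including at $\delta=0$, wherever all the numbers $y_b(i)$ with $i\le n$ are positive.

By Lemma 3, $L$ is block triangular, with diagonal blocks of the form $W(R)$. Exactly $n$ blocks have $R=1/\rho$, and all others have spectral radius less than one by (2). The matrix $W(1/\rho)$ is primitive and fixes $\phi$. The eigenvalue $1$ of $L$ thus has multiplicity $n$, and it has the $n$ independent eigenvectors $((\phi_av_j)_a,0)$. By (4), the functionals
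$$\xi_i=\sum_a\frac{\psi_a\,y_a(i)}{1-\alpha_a}$$
are the dual left eigenvectors. Hence $L^k\to\Pi$, where
$$\Pi(y,\pi)=\Big(\big(\phi_a\textstyle\sum_j\xi_jv_j\big)_a,\ 0\Big).$$

**Step 3: The reduced equation.** By (4) and (11), the mass that $T(m_b,p_b)$ gives to $\{i\}$ is
$$\delta\,y_b(i)\Big[\frac1\rho+\delta\,Dg_i(\ell_0)(u+y_b)\Big]+\delta^2(C_b\tilde\eta_i+\pi_{bi})+O(\delta^3).$$
The leaders give $\{i\}$ no mass. Using $\psi^TD=\rho\psi^T$, we obtain
$$\xi_i^+-\xi_i=\delta\rho\sum_b\psi_b\big[y_b(i)\,Dg_i(\ell_0)(u+y_b)+C_b\tilde\eta_i+\pi_{bi}\big]+O(\delta^2).$$
On the range of $\Pi$, the field $\Pi H(\cdot,0)$ is therefore
$$\dot\xi_i=\xi_i\Big(\lambda_i+\chi_2\sum_j\Gamma_{ij}\xi_j\Big)+\chi_3\tilde\eta_i.$$
In the variable $x=\beta_1\chi_2\xi$, this is exactly (10).

Let $\Psi^t$ be its flow. By (P2), $\Psi^1\circ\Pi$ realizes $\mathcal U$ on a manifold $Z_\infty$ in the range of $\Pi$. This manifold is $\Psi$-invariant by (P3), and $y_b(i)=\phi_b\xi_i>0$ on it. By Lemma 6 and (P1), for large $K$ the map $G_\delta^K$ realizes $\mathcal U$ on a manifold $Z_K$ that tends to $Z_\infty$. Since $G_\delta\to L$ and $L$ fixes $Z_\infty$ pointwise, (P3) shows that $Z_K$ is $G_\delta$-invariant.

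**Step 4: The manifold consists of opinions.** For small $\delta$, the points of $Z_\infty$ represent nonnegative mass vectors. Masses on $\mathcal A$ are close to those of $\ell_0$, the other entries of $m_a$ are nonnegative by (6), and $p_a\ge0$. Since $F$ preserves nonnegativity, (P4) shows that the points of $Z_K$ are nonnegative too.

At each step, the differences between the followers' total masses and that of $\ell_\delta$ are multiplied by $W(1)$. By (2), they vanish on $Z_K$, which is compact and mapped onto itself. Dividing by this common total mass gives an opinion $\ell$ and a manifold $Z\subseteq\mathcal M^N$. On $Z$, each follower is within $O(\delta)$ of $\ell$, and $m_a(i)>0=\ell(i)$. This proves (ii) for large $K$.

**Step 5: Directions outside $E$.** We first note that all $p_{ai}$ are positive on $Z_K$. After one update, $p_{ai}>0$ whenever $C_a>0$. By (11), positivity then spreads along the follower graph, and each point of $Z_K$ has preimages of every order in $Z_K$. Thus every follower's core covers the frame, and $F$ is analytic near $Z_K$ in the full space of mass vectors.

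Call a set *exterior* if it is neither a subset of $\Theta_0$ nor one of the $O_i$. Add mass $t>0$ on an exterior set $S$ to one follower's vector at a point of $Z_K$, and apply $T$. Exterior mass can then arise in only two ways:

- conditioning on $S$ contributes at most $t$;
- if $S=\{o_i\}$, conditioning on $O_i$ contributes at most $tp_{ai}/\mathrm{Pl}(i)=O(t\delta^2)$.

Thus the map induced by $DT$ on the quotient by $E$ is nonnegative, with column sums at most $1+O(\delta^2)$.

Fix $R$ with $1<R<1/\rho$. For large $K$, the followers' $\ell^1$-norms in this quotient are propagated by at most $W(R)$ per step. By (2), the exponential rate of $F^K$ on the quotient tends to zero as $K\to\infty$. The full normal derivative is block triangular, so its rate is the larger of this rate and the normal rate inside $E^N$. By the lower bound in Step 1, both are less than $\min\{1,\nu_\parallel\}$ for large $K$. So $Z$ is normally attracting in the full space, and Proposition 1 completes the proof of (i).

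Finally, fix $K$. The core of $\ell$ covers the frame, so $F$ near $Z$ depends smoothly on the weights and the leader opinions. Statement (iii) follows from Proposition 1, (P1), (P3) and (P4). ∎

**Corollary 2 (Chaos at the optimal frame size).** *There is an absolute constant $c_0$ such that the following hold for all chain weights with $D$ irreducible and $0<\rho\le1/2$.*

**(i)** *If $M\le1/\rho$, all trajectories converge, whatever the leader opinions.*

**(ii)** *For some $M\le c_0/\rho$ and some common self-consistent leader opinion, there is an attracting invariant manifold on which every trajectory has a positive Lyapunov exponent. No trajectory starting near this manifold converges. Both properties persist under small changes in the weights and leader opinions.*

*For $1/2<\rho<1$, part (ii) holds with $M\le c_0/(1-\rho)^3$.*

*Proof.* Part (i) follows from Theorem 1. For (ii), let $\Phi$ be the suspension of a hyperbolic automorphism of the two-torus, with return time 2. The map $\Phi^1$ has no fixed point. In an adapted metric, it sends a cone field around the unstable direction strictly into itself and uniformly expands the vectors in it. These properties are $C^1$-open, so they hold on some neighborhood $\mathcal U$.

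Apply Theorem 2. The cone field gives the positive exponent. A convergent trajectory starting near $Z$ would tend to a fixed point of $F^K$ in $Z$, and there is none. ∎

**Corollary 3 (Networks that guarantee convergence).** *Fix the weights of a chain. The followers converge for every frame, all leader opinions and all initial opinions iff the follower graph has no directed cycle.*

*Proof.* If there is no cycle, then $\rho=0$ and Theorem 1 applies to every frame.

Otherwise, choose a strongly connected class of followers that contains a cycle. Its block of $D$ is irreducible, with spectral radius in $(0,1)$. Regard the outside agents it listens to as leaders, and take $\ell$ from Corollary 2. Give $\ell$ to all leaders and to all followers upstream of the class. Since $\ell$ is self-consistent, they keep it forever. The class then has nonconvergent trajectories. ∎

## V. An Example and Discussion

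***Three Agents.*** Take one leader and two followers. Each follower has $\alpha_a=1/2$, as in the simulations of [1], and divides the remaining weight equally between the leader and the other follower. Then $\rho=1/2$. The followers' confidence matrix $W(1)$ has row sums $3/4$, so the norm condition of [1, Theorem 1] holds. Probabilistic followers therefore adopt a probabilistic leader's opinion on every frame. With general DS opinions, the outcome depends on the frame.

For $M=2$, the followers adopt every self-consistent leader opinion, by Theorem 1.

For $M=3$, let the leader put mass $1/2$ on each of $\{\theta_1,\theta_2\}$ and $\{\theta_1,\theta_3\}$. List masses in the order $\{\theta_1\},\{\theta_1,\theta_2\},\{\theta_1,\theta_3\}$, and let $m=(\frac13,\frac13,\frac13)$. Then
$$T(m)=\big(\tfrac23,\tfrac16,\tfrac16\big),\qquad \tfrac12\big(T(m)+\ell\big)=m.$$
Two followers holding $m$ keep it forever. They sustain a belief in $\theta_1$ that the leader does not share.

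On larger frames, the same three agents with the same weights approximately reproduce any smooth flow on a closed connected manifold, by Theorem 2.

***Bounded Confidence.*** Suppose the followers have any prescribed positive bounds of confidence. By Theorem 2(ii), the manifold can be placed so close to $\ell$ that none of their incoming links is cut near it. The leader may also be a cautious agent with incoming links from the followers, provided her own bound is smaller than her distance from their opinions near $Z$. The behavior of Theorem 2 therefore also occurs on undirected networks with unequal bounds of confidence, without any link switching on or off.

***Limitations.*** Theorem 2 is an existence result. The motion it produces is slow and has small amplitude, and we have not estimated $c_0$. It gives an open set of leader opinions and initial states, but it does not show that such states are typical.

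## VI. Conclusion

For fixed chains, the leader–follower theory of probabilistic opinions extends to all DS opinions exactly when $\rho M\le1$. Once the followers form a cycle, no choice of chain weights guarantees convergence on every frame. If they are strongly connected, a single constant and self-consistent leader opinion can make them approximate any smooth flow on a closed connected manifold.

Two questions remain open. One is the smallest frame on which some fixed chain fails to converge. The other is whether the motion in Theorem 2 can be given an amplitude bounded below in terms of the network alone.
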